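# Shannon Entropy Estimation in ∞-Alphabets from the Law of Large Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Silva (2017) estimates the entropy of a distribution on a countable alphabet by discarding the symbols of low empirical frequency and taking the entropy of the renormalized histogram. His central theorem states that this estimator is strongly consistent for every distribution of finite entropy. We prove the theorem in a few lines from the strong law of large numbers, Fatou's lemma and the inequality $\log u\le u-1$. The proof needs no concentration inequality and no earlier consistency result, and it covers every vanishing sequence of thresholds. A second short argument gives the exact almost sure order of the error under power and exponential tail conditions. It confirms Silva's rate for exponential tails and shows that his rate for power tails lacks a logarithmic factor.

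**Keywords:** entropy estimation, countable alphabets, data-driven histograms, strong consistency, cross-entropy.

## 1. Introduction

On a finite alphabet, the entropy of the empirical distribution is consistent for an immediate reason: the frequencies converge, and the entropy is a continuous function of them. This note shows that a countable alphabet requires little more, even when the histogram is truncated according to the data.

### 1.1 Infinite Alphabets

On an infinite alphabet the entropy is discontinuous in total variation (Harremoës, 2007; Ho and Yeung, 2009). Nevertheless, Antos and Kontoyiannis (2001) proved that the classical plug-in estimator is strongly consistent for all distributions of finite entropy. They show that its mean converges and control its fluctuations with a bounded-differences inequality. They also show that no universal rate exists. Later quantitative work accordingly assumes moment or tail conditions (Cohen et al., 2021; Hashino and Tsukuda, 2026).

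The key case studied by Silva (2017) is a data-driven estimator that keeps only the symbols whose empirical frequency is at least $\epsilon_n$. His Theorem 9 asserts strong consistency whenever $\epsilon_n=O(n^{-\tau})$ with $\tau\in(0,1)$. It is the only theorem of that paper that covers all finite-entropy distributions, and it is the main theorem reproved here. His Theorems 10 and 11 add rates under tail conditions. Throughout, statements and numbering refer to the arXiv version of October 2017.

Silva's proof passes through the true distribution conditioned on the retained symbols. The approximation error is handled with a convergence theorem of Piera and Parada (2009). The estimation error needs two auxiliary propositions, on divergence and on total variation. These are followed by Hoeffding's inequality over the sigma-field of the data-driven partition, and by the Borel–Cantelli lemma.

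### 1.2 From Cross-Entropy to Entropy Estimation

Our proof bounds the estimator directly from each side. From below, entropy is lower semicontinuous. From above, entropy is at most the cross-entropy against the true distribution. The cross-entropy is a linear function of the histogram with nonnegative coefficients, so putting the discarded symbols back can only increase it. What remains is an ordinary sample mean, divided by a normalizing constant that tends to one. The size and complexity of the random set of retained symbols never enter.

The ingredients are classical. Squeezing the entropy between its lower semicontinuity and a convergent linear majorant is a standard device in mathematical physics (Wehrl, 1978; Shirokov, 2022, Sec. 4.1). Writing the empirical entropy as a cross-entropy minus a divergence is also standard (Paninski, 2003), and Silva (2017, Eq. (6)) uses it for finite supports. The lower bound by Fatou's lemma appears in Antos and Kontoyiannis (2001). For the untruncated estimator the whole argument may well be folklore, and we claim no priority in that case. Our contribution is to observe that it survives data-dependent truncation and replaces all the steps listed above.

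Section 2 fixes the notation and the tools. Section 3 states the results, Section 4 proves them, and Section 5 concludes. The appendix contains a deviation bound that is needed only for the rates.

## 2. Preliminaries

Take $\mathbb X=\{1,2,\dots\}$ and use natural logarithms. For a probability $\mu$ on $\mathbb X$, write $\mu(x)$ for the mass at $x$ and $A_\mu=\{x:\mu(x)>0\}$ for the support. Put $\eta(t)=t\log(1/t)$ and $\eta(0)=0$, so that $\eta$ is continuous and nonnegative on $[0,1]$. The entropy is
$$H(\mu)=\sum_{x}\eta(\mu(x)),$$
and $\mathbb H(\mathbb X)$ is the set of probabilities with $H(\mu)<\infty$.

Let $X_1,X_2,\dots$ be i.i.d. with distribution $\mu$ and joint law $\mathbb P_\mu$. The empirical distribution is $\hat\mu_n(x)=\frac1n\sum_{i=1}^n\mathbf 1\{X_i=x\}$. We write $a\asymp b$ when $a/b$ eventually stays between two positive constants.

### 2.1 Two Elementary Inequalities

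**Fatou's lemma for series.** If $u_n(x)\ge0$ and $u_n(x)\to u(x)$ for every $x$, then
$$\liminf_{n\to\infty}\sum_x u_n(x)\ \ge\ \sum_x u(x). \tag{1}$$
Indeed, keep only the terms with $x\le k$, let $n\to\infty$, and then let $k\to\infty$.

**Gibbs' inequality.** If $q$ is a probability with finite support $A_q\subset A_\mu$, then
$$H(q)\ \le\ \sum_{x\in A_\mu}q(x)\log\frac1{\mu(x)}. \tag{2}$$
Indeed, $\log u\le u-1$ gives $\sum_{x\in A_q}q(x)\log\frac{\mu(x)}{q(x)}\le\mu(A_q)-1\le0$.

## 3. The Data-Driven Histogram-Based Estimator

Given thresholds $\epsilon_n\ge0$, define
$$\Gamma_n=\{x:\hat\mu_n(x)\ge\epsilon_n\},\qquad m_n=\hat\mu_n(\Gamma_n),\qquad q_n(x)=\frac{\hat\mu_n(x)\,\mathbf 1\{x\in\Gamma_n\}}{m_n}. \tag{3}$$
Thus $q_n=\hat\mu_n(\cdot\mid\Gamma_n)$ is the measure that Silva denotes by $\hat\mu_{n,\epsilon_n}$, and the estimator is $H(q_n)$. If $\Gamma_n$ is empty, we set the estimate to zero.

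**Theorem 1.** *If $\epsilon_n\to0$, then for every $\mu\in\mathbb H(\mathbb X)$,*
$$\lim_{n\to\infty}H(q_n)=H(\mu),\qquad\mathbb P_\mu\text{-a.s.}$$

This contains Silva's Theorem 9, since $\epsilon_n=O(n^{-\tau})$ implies $\epsilon_n\to0$. The choice $\epsilon_n=0$ gives the strong consistency theorem of Antos and Kontoyiannis for the classical plug-in estimator.

The hypothesis cannot be weakened. Suppose that $\epsilon_n\ge c$ for some $c\in(0,1)$ and infinitely many $n$. For those $n$ we have $|\Gamma_n|\le1/c$, so the estimate is at most $\log(1/c)$. Consistency then fails for every $\mu$ of larger entropy.

The next two results determine the order and the sign of the error under tail conditions.

**Theorem 2.** *Suppose that $k_0x^{-p}\le\mu(x)\le k_1x^{-p}$ for all $x\ge N$, where $p>1$ and $0<k_0\le k_1$. If $\epsilon_n=n^{-\tau}$ with $\tau\in(0,1/2)$, then*
$$H(\mu)-H(q_n)\ \asymp\ n^{-\tau(1-1/p)}\log n,\qquad\mathbb P_\mu\text{-a.s.}$$

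Silva's Theorem 10 takes $\tau^*=1/(2+1/p)$ and asserts an error of $O(n^{-\tau^*(1-1/p)})$. The lower bound in Theorem 2 shows that this is false as stated, by exactly a factor $\log n$. The factor is lost in his Appendix F, where $\sum_{x\ge y}x^{-p}\log x$ is bounded by a constant times $y^{1-p}$. The asserted rate does hold if the threshold exponent is changed to any $\tau\in(\tau^*,1/2)$.

**Theorem 3.** *Suppose that $k_0e^{-\alpha x}\le\mu(x)\le k_1e^{-\alpha x}$ for all $x\ge N$, where $\alpha>0$ and $0<k_0\le k_1$. If $\epsilon_n=n^{-\tau}$ with $\tau\in(0,1/2)$, then*
$$H(\mu)-H(q_n)\ \asymp\ n^{-\tau}\log n,\qquad\mathbb P_\mu\text{-a.s.}$$

The upper bound is Silva's Theorem 11, and the lower bound shows that it is sharp.

## 4. Proofs of the Main Results

### 4.1 Theorem 1

**Proof.** The random variable $\log(1/\mu(X_1))$ is nonnegative with mean $H(\mu)<\infty$. Almost surely every $X_i$ lies in $A_\mu$ and, by the strong law of large numbers,
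$$\hat\mu_n(x)\to\mu(x)\ \text{ for all }x,\qquad \frac1n\sum_{i=1}^n\log\frac1{\mu(X_i)}\to H(\mu). \tag{4}$$
Fix a sample sequence with these properties.

*Lower bound.* Since $\epsilon_n\to0$, each $x\in A_\mu$ belongs to $\Gamma_n$ for all large $n$. Hence $\hat\mu_n(x)\mathbf 1\{x\in\Gamma_n\}\to\mu(x)$ for every $x$. These terms sum to $m_n\le1$, so (1) gives $m_n\to1$. Therefore $q_n(x)\to\mu(x)$ for every $x$, and (1) applied to $\eta(q_n(x))$ gives
$$\liminf_{n\to\infty}H(q_n)\ge H(\mu).$$

*Upper bound.* By (2), the inequality $q_n\le\hat\mu_n/m_n$, and (4),
$$H(q_n)\ \le\ \sum_{x\in A_\mu}q_n(x)\log\frac1{\mu(x)}\ \le\ \frac1{m_n}\cdot\frac1n\sum_{i=1}^n\log\frac1{\mu(X_i)}\ \longrightarrow\ H(\mu). \tag{5}$$
The two bounds prove the theorem. ∎

### 4.2 The Error Decomposition for Theorems 2 and 3

For $t>0$ and $n\ge2$, put
$$T(t)=\sum_{x:\,\mu(x)<t}\eta(\mu(x)),\qquad K(t)=|\{x:\mu(x)\ge t\}|,\qquad\delta_n=2\sqrt{\frac{\log n}{n}}.$$
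As in Silva (2017), we locate $\Gamma_n$ between two level sets of $\mu$. The tail entropy $T$ appears in his analysis and in the bias bound of Cohen et al. (2021). The rest of the argument is one identity and the mean value theorem.

**Proposition 4.** *Let $\mu\in\mathbb H(\mathbb X)$ and $\epsilon_n=n^{-\tau}$ with $\tau\in(0,1/2)$. Put $S_n=\sum_{x\notin\Gamma_n}\eta(\mu(x))$. Almost surely, $T(\epsilon_n/2)\le S_n\le T(2\epsilon_n)$ for all large $n$, and*
$$H(\mu)-H(q_n)=(1+o(1))\,S_n+O\big(K(\epsilon_n/2)\,\delta_n\log n\big). \tag{6}$$

**Proof.** By Proposition 5 in Appendix A and the condition $\tau<1/2$, almost surely
$$\sup_x|\hat\mu_n(x)-\mu(x)|\le\delta_n\le\epsilon_n/2$$
for all large $n$. For such $n$,
$$\{x:\mu(x)\ge2\epsilon_n\}\subset\Gamma_n\subset\{x:\mu(x)\ge\epsilon_n/2\}.$$
This gives the bounds on $S_n$, and also $|\Gamma_n|\le K(\epsilon_n/2)$.

On $\Gamma_n$ we have $\hat\mu_n=m_nq_n$, so $\sum_{x\in\Gamma_n}\eta(\hat\mu_n(x))=m_nH(q_n)+\eta(m_n)$. It follows that
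$$H(\mu)-H(q_n)=S_n+\sum_{x\in\Gamma_n}\big[\eta(\mu(x))-\eta(\hat\mu_n(x))\big]+\big[\eta(m_n)-(1-m_n)H(q_n)\big]. \tag{7}$$

*Estimation error.* For $x\in\Gamma_n$, both $\mu(x)$ and $\hat\mu_n(x)$ lie in $[\epsilon_n/2,1]$. On that interval $|\eta'|\le1+\log(2/\epsilon_n)$. By the mean value theorem, the sum in (7) is $O(|\Gamma_n|\,\delta_n\log n)$.

*Normalization error.* We have $0\le\eta(m_n)\le1-m_n$, and $H(q_n)$ is bounded by Theorem 1. The last bracket in (7) is therefore $O(1-m_n)$. Since $\mu(x)<2\epsilon_n$ outside $\Gamma_n$, for large $n$ we have
$$1-m_n\ \le\ \mu(\Gamma_n^c)+|\Gamma_n|\,\delta_n\ \le\ \frac{S_n}{\log(1/(2\epsilon_n))}+|\Gamma_n|\,\delta_n .$$
Substituting both estimates into (7) gives (6). ∎

### 4.3 Theorem 2

**Proof.** As $x\to\infty$ we have $\eta(\mu(x))\asymp x^{-p}\log x$, so $\mu\in\mathbb H(\mathbb X)$. Put $y_j(t)=(k_j/t)^{1/p}$ for $j=0,1$. For all sufficiently small $t$, the tail condition gives
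$$\{x:x>y_1(t)\}\subset\{x:0<\mu(x)<t\}\subset\{x:x>y_0(t)\}. \tag{8}$$
Comparison with the integral
$$\int_y^\infty u^{-p}\log u\,du=y^{1-p}\left(\frac{\log y}{p-1}+\frac1{(p-1)^2}\right)$$
shows that $\sum_{x>y}x^{-p}\log x\asymp y^{1-p}\log y$. By (8), as $t\to0$,
$$T(t)\asymp t^{1-1/p}\log(1/t),\qquad K(t)\le y_1(t)=O(t^{-1/p}).$$
Thus $S_n\asymp\epsilon_n^{1-1/p}\log n$. The remainder in (6) is $O(\epsilon_n^{-1/p}\delta_n\log n)$, which is $o(S_n)$ because $\delta_n=o(\epsilon_n)$. ∎

### 4.4 Theorem 3

**Proof.** Now $\eta(\mu(x))\asymp xe^{-\alpha x}$, so again $\mu\in\mathbb H(\mathbb X)$. The inclusions (8) hold with $y_j(t)=\alpha^{-1}\log(k_j/t)$. Since $\sum_{x>y}xe^{-\alpha x}\asymp ye^{-\alpha y}$, we obtain
$$T(t)\asymp t\log(1/t),\qquad K(t)=O(\log(1/t)).$$
Thus $S_n\asymp\epsilon_n\log n$. The remainder in (6) is $O(\delta_n\log^2n)$, which is $o(S_n)$ because $\tau<1/2$. ∎

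## 5. Summary and Final Remarks

Universal consistency of the data-driven estimator is a deterministic consequence of the two limits in (4). The proof in Section 4.1 therefore gives several extensions without further work.

- The thresholds may depend on the data in any way, provided that $\epsilon_n\to0$ almost surely.
- The sample may be any stationary ergodic process with marginal $\mu\in\mathbb H(\mathbb X)$, because Birkhoff's ergodic theorem supplies (4). The limit is then the marginal entropy $H(\mu)$.
- The gap in the first inequality of (5) is the divergence $D(q_n\|\mu)=\sum_{x\in A_{q_n}} q_n(x)\log\frac{q_n(x)}{\mu(x)}$. Both sides of that inequality tend to $H(\mu)$, so $D(q_n\|\mu)\to0$ almost surely.
- If $H(\mu)=\infty$, the lower bound alone shows that $H(q_n)\to\infty$ almost surely.

Concentration is needed only for the rates. In both tail families the error is asymptotic to $S_n$, the entropy carried by the discarded symbols. Silva's finite-support deviation bounds and his results on Barron-type estimators are separate statements and are not treated here.

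## Appendix A. Proposition 5

The following bound is standard, and we include a proof for completeness. It uses Hoeffding's (1963) inequality: for each fixed $x$ and $u>0$,
$$\mathbb P_\mu\big(|\hat\mu_n(x)-\mu(x)|>u\big)\le2e^{-2nu^2}.$$

**Proposition 5.** *For every probability $\mu$ on $\mathbb X$, almost surely $\sup_x|\hat\mu_n(x)-\mu(x)|\le\delta_n$ for all large $n$.*

**Proof.** Let $n\ge2$. Call $x$ heavy if $\mu(x)>n^{-4}$, and light otherwise.

There are at most $n^4$ heavy symbols. The probability that some heavy symbol violates the bound is therefore at most $2n^4e^{-2n\delta_n^2}=2n^{-4}$.

The probability that some light symbol occurs at least twice among $X_1,\dots,X_n$ is at most
$$\binom n2\sum_{x\text{ light}}\mu(x)^2\le n^{-2}.$$
If none does, then $\hat\mu_n(x)$ and $\mu(x)$ both lie in $[0,1/n]$ for every light $x$, so they differ by at most $1/n\le\delta_n$.

Both probabilities are summable in $n$, and the Borel–Cantelli lemma completes the proof. ∎

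## References

A. Antos and I. Kontoyiannis. Convergence properties of functional estimates for discrete distributions. *Random Structures and Algorithms*, 19(3–4):163–193, 2001.

D. Cohen, A. Kontorovich, A. Koolyk, and G. Wolfer. Dimension-free empirical entropy estimation. In *Advances in Neural Information Processing Systems*, 2021. arXiv:2105.07408.

P. Harremoës. Information topologies with applications. In *Entropy, Search, Complexity*, Bolyai Society Mathematical Studies 16, pages 113–150. Springer, 2007.

T. Hashino and K. Tsukuda. Asymptotic bias of the plug-in Shannon entropy estimator under a regularly varying occupancy model. arXiv:2607.27721, 2026.

S.-W. Ho and R. W. Yeung. On the discontinuity of the Shannon information measures. *IEEE Transactions on Information Theory*, 55(12):5362–5374, 2009.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

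L. Paninski. Estimation of entropy and mutual information. *Neural Computation*, 15(6):1191–1253, 2003.

F. Piera and P. Parada. On convergence properties of Shannon entropy. *Problems of Information Transmission*, 45(2):75–94, 2009.

M. E. Shirokov. Continuity of characteristics of composite quantum systems. arXiv:2201.11477, 2022.

J. F. Silva. Shannon entropy estimation in ∞-alphabets from convergence results. arXiv:1710.06835, October 2017.

A. Wehrl. General properties of entropy. *Reviews of Modern Physics*, 50(2):221–260, 1978.
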